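# Moving Non-Convex Constraints Cost Probabilistic Transformers Exactly One Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic transformers enforce a fixed non-convex constraint by imitating a Lipschitz random projection. We determine how much of this stability survives when the constraint depends on the input. We construct compact planar sets $C_x$, $1$-Lipschitz in $x\in[0,1]^2$, for which every randomized model with mean constraint violation at most $\epsilon$ has Wasserstein Lipschitz constant $\Omega(\log(1/\epsilon))$. Conversely, for every $1$-Lipschitz family in the unit ball of $\mathbb R^m$ with $n$ Euclidean inputs, a probabilistic transformer attains $O(\sqrt{\min\{n,m\}}\log(1/\epsilon))$. Neither factor can be reduced. It follows that non-convex sets have no Lipschitz randomized Steiner point, and that the best modulus of continuity for one is $\delta\log(1/\delta)$.

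## 1 Introduction

A model that predicts a robot's pose or a portfolio must return a feasible answer, and what is feasible usually depends on the input. Kratsios et al. (2022) describe this by a compact set $K$ of hard constraints and a family $\{C_x\}$ of input-dependent soft constraints. Their model outputs a probability law on $K$, which avoids the topological obstructions faced by deterministic models.

For the fixed set $K$, their method is stable. Their Theorem 2.7 rests on a random projection onto $K$ with Lipschitz constant $O(d)$ in dimension $d$ (Lee & Naor, 2005; Bruè et al., 2021). For the moving sets $C_x$, their Deep Maximum Theorem (Theorem 2.2) reaches any tolerance but gives no stability estimate. This leaves a question:

> *If the feasible set moves in a Lipschitz way, can a randomized model follow it in a Lipschitz way?*

The answer is yes for convex sets, by the Steiner point (see Fefferman & Shvartsman, 2018). It is also yes for scalar outputs, by taking $\max C_x$, and for scalar inputs (Hermes, 1971). In general a continuous deterministic selection need not exist (Aubin & Cellina, 1984).

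The closest published result we know for arbitrary compact sets is that of Chazal et al. (2010): projecting a uniform random point onto the set gives a $\frac12$-Hölder law. Cotrina et al. (2025) study when a prescribed law on a moving set has Lipschitz expectations. In learning, Min & Azizan (2024) prove universality under input-dependent affine and convex constraints.

We show that the answer in general is no. There are three contributions:

1. A planar example on which every randomized model loses a factor $\log(1/\epsilon)$.
2. A probabilistic transformer that never loses more.
3. The optimal dimension factor in that guarantee: $\sqrt d$ for Euclidean inputs and $d$ for general inputs.

### 1.1 The Obstruction

A vector field that vanishes on the boundary of a square has mean divergence zero. A continuous *four-valued* field can vanish there and still have positive divergence on every branch (Lemma A.1). A law carried by such a field must compensate by passing mass between branches.

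We insert a small copy of this field along each branch and repeat. The transport costs of different generations add up. Ordinarily the slopes would add up too, which would destroy the Lipschitz property of the constraints. We prevent this by flattening each copy according to the slope of its parent. A log-determinant potential shows that the cost per generation remains constant on average (Lemma A.2).

### 1.2 Quantitative Results

**Informal Theorem 1.1.** *In any fixed dimensions $n,m\ge2$, the worst-case Lipschitz constant needed to satisfy Lipschitz soft constraints to tolerance $\epsilon$ is $\Theta(\log(1/\epsilon))$.*

| Constraint family | Lipschitz constant at tolerance $\epsilon$ | Modulus at tolerance $0$ |
|---|---|---|
| Convex, or $\min\{n,m\}=1$ (classical) | $\Theta(1)$ | $\Theta(\delta)$ |
| Non-convex, $n,m\ge2$ (this paper) | $\Theta(\log(1/\epsilon))$ | $\Theta(\delta\log(1/\delta))$ |

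*Table 1: Optimal worst-case stability in fixed dimensions.*

### 1.3 Notation and Background

We write $|\cdot|$ for the Euclidean norm and $\mathbb B^m$ for the closed unit ball. For matrices, $\|\cdot\|$ is the operator norm and $\langle Z,V\rangle=\operatorname{tr}(Z^\top V)$. The symbols $\lesssim,\gtrsim$ hide absolute constants.

**Optimal transport.** The space $\mathcal P_1(K)$ of laws on $K$ carries the distance $\mathcal W_1(\mu,\nu)=\sup\int f\,d(\mu-\nu)$, the supremum being over $1$-Lipschitz $f$.

**Set-valued analysis.** A *constraint family* $C:\mathcal X\rightrightarrows K$ has non-empty compact values and is $1$-Lipschitz for the Hausdorff distance $d_H$. The *violation* of a model $F:\mathcal X\to\mathcal P_1(K)$ is
$$v_F(x)=\mathbb E_{Y\sim F(x)}\operatorname{dist}(Y,C_x).$$
We call $F$ *$\epsilon$-feasible* if $v_F\le\epsilon$ everywhere. The *doubling dimension* of $K$ is the least $d\ge1$ such that every ball of $K$ is covered by $2^d$ balls of half the radius. For $K\subseteq\mathbb R^m$ we have $d\lesssim m$.

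**Probabilistic transformers.** These are the models
$$\hat F(x)=\sum_{i=1}^N\operatorname{Softmax}(\hat f(x))_i\,\delta_{Y_i},\qquad Y_i\in K,$$
where $\hat f$ is a feedforward network. We fix a non-polynomial $C^1$ activation.

## 2 Main Results

All proofs are in the appendix.

### 2.1 Lower Bound: A Planar Example

**Theorem 2.1 (No Lipschitz Random Selection).** *There are $c>0$ and a constraint family $C:[0,1]^2\rightrightarrows\mathbb B^2$ with the following property. Let $0\le\epsilon\le c$ and $0<\delta\le c$. Every Borel map $F:[0,1]^2\to\mathcal P_1(\mathbb B^2)$ with $\int v_F\,dx\le\epsilon$ satisfies*
$$\sum_{i=1}^2\int_{\{x\in[0,1]^2:\,x_i\le1-\delta\}}\mathcal W_1\big(F(x+\delta e_i),F(x)\big)\,dx\ \ge\ c\,\delta\log\frac1{\max\{\epsilon,\delta\}}.$$

One family works for all tolerances, and nothing is assumed about the architecture. Both the hypothesis and the conclusion are averages over the input.

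### 2.2 Upper Bound: Stable Constraint Satisfaction

**Theorem 2.2 (Log-Lipschitz Random Selection).** *Let $\mathcal X$ be a metric space, let $K\subseteq\mathbb B^m$ be compact with doubling dimension $d$, and let $C:\mathcal X\rightrightarrows K$ be a constraint family. Put $\kappa=\sqrt{\min\{n,d\}}$ if $\mathcal X$ is a subset of Euclidean $\mathbb R^n$, and $\kappa=d$ otherwise.*

*(i) **Exact feasibility.** There is a $0$-feasible $F$ such that, for inputs at distance $\delta>0$,*
$$\mathcal W_1(F(x),F(x'))\lesssim\kappa\delta\log\Big(e+\frac1{\kappa\delta}\Big).$$

*(ii) **Transformers.** If $\mathcal X=[0,1]^n$ with an $\ell_p$ norm and $0<\epsilon\le\frac12$, there is an $\epsilon$-feasible probabilistic transformer with $\operatorname{Lip}(\hat F)\lesssim\kappa\log(1/\epsilon)$.*

Neither value of $\kappa$ can be improved in general.

**Theorem 2.3 (Dimension Dependence).** *Give $[0,1]^n$ the $\ell_p$ norm, where $p\in\{1,2\}$. There is a constraint family $C:[0,1]^n\rightrightarrows\mathbb B^m$ such that every $\frac1{64}$-feasible $F$ has inputs $x,x'$ with*
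$$\|x-x'\|_p\lesssim\min\{n,m\}^{-1/p},\qquad\mathcal W_1(F(x),F(x'))\ge\tfrac1{16}.$$

### 2.3 Applications

Let $\Lambda(n,m,\epsilon)=\sup_C\inf_{\hat F}\operatorname{Lip}(\hat F)$. Here $C:[0,1]^n\rightrightarrows\mathbb B^m$ ranges over constraint families with Euclidean inputs, and $\hat F$ over $\epsilon$-feasible probabilistic transformers.

**Corollary 2.4 (Stability in the Deep Maximum Theorem).** *For $n,m\ge2$ and $\epsilon>0$ below an absolute constant,*
$$\sqrt{\min\{n,m\}}+\log(1/\epsilon)\ \lesssim\ \Lambda(n,m,\epsilon)\ \lesssim\ \sqrt{\min\{n,m\}}\,\log(1/\epsilon).$$
*Moreover, let $K=\mathbb B^m$ and let the input law be uniform on $[0,1]^n$. There is a constraint family such that, whatever the loss, every model satisfying the conclusion of the Deep Maximum Theorem has Lipschitz constant $\gtrsim\log(1/\epsilon)$.*

A *random selector* is a continuous map assigning to each non-empty compact $A\subseteq\mathbb B^m$ a law $\mu_A$ supported in $A$.

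**Corollary 2.5 (No Randomized Steiner Point).** *Let $m\ge2$. For $\delta$ below an absolute constant, every random selector satisfies*
$$\sup_{d_H(A,A')\le\delta}\mathcal W_1(\mu_A,\mu_{A'})\gtrsim\delta\log(1/\delta),$$
*and one random selector attains $O(m\,\delta\log(1/\delta))$. In particular, random projections onto $A$ cannot be chosen to depend on $A$ in a Lipschitz way. Also, the family in Theorem 2.1 has no selection of bounded variation.*

## 3 Discussion

Randomization gives Lipschitz stability for a fixed constraint set and log-Lipschitz stability for a moving one. The loss comes from the geometry of the constraints, so no other architecture avoids it.

Our bounds match as $\epsilon\to0$ in each fixed dimension. They also match as the dimension grows at each fixed small tolerance. We do not prove that the full product in Corollary 2.4 is necessary when both parameters vary together.

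## A Proofs

Several tools are borrowed. Repeated insertion of piecewise affine perturbations comes from convex integration (Müller & Šverák, 2003). The scaling in Lemma A.2 is that of the log-determinant barrier (Nesterov & Nemirovskii, 1994). Lemma A.3 uses the exponential mechanism (McSherry & Talwar, 2007), the Markov chain duality of Ball (1992), and an entropy argument as in Benjamini et al. (2015). The proof of Theorem 2.3 is in the spirit of the grid examples of Johnson et al. (1986).

### A.1 Lemmata

**Lemma A.1 (A Field with Positive Divergence on Every Branch).** *There are a Hausdorff-continuous $G:[0,1]^2\rightrightarrows\mathbb R^2$, a finite union of lines $\mathcal L$ containing the boundary of the square, and constants $M\ge1$, $c_1>0$ such that, with $\theta(u)=\operatorname{dist}(u,\mathcal L)$:*

*(a) $G(u)=\{0\}$ on the boundary.*

*(b) On each cell, meaning each component of $[0,1]^2\setminus\mathcal L$, $G$ is the union of at most four affine branches $\gamma$. Each has $\operatorname{tr}\nabla\gamma\ge1$ and $\|\nabla\gamma\|\le M$.*

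*(c) The second coordinates of distinct branches on a cell satisfy $|\gamma_2(u)-\gamma_2'(u)|\ge c_1\theta(u)$.*

By continuity and (b), $G$ is $M$-Lipschitz.

For each $2\times2$ matrix $V$ with $\|V\|<1$, fix a singular value decomposition $V=O_1\Sigma O_2^\top$ with $\Sigma_{11}\ge\Sigma_{22}\ge0$. Take $O_1=O_2=I$ when $V=0$. Set
$$D=(I-\Sigma^2)^{1/2},\quad A=DO_2^\top,\quad B=O_1D,\quad Z=O_1(I+\Sigma)^{-1}O_2^\top,\quad\beta(V)=-\log\det D.$$
Then $\beta\ge0$, $\beta(0)=0$, and
$$A^\top A=I-V^\top V,\quad\|B\|=\|A\|\le1,\quad|Bz|\ge\|A\|\,|z_2|,\quad\|Z\|\le1,\quad\langle Z,V\rangle\ge0.\tag{1}$$

**Lemma A.2 (Control of Slopes).** *There is $0<t\le1/(8M)$ with the following property. Suppose $\|V\|<1$, $\|\Gamma\|\le M$ and $\operatorname{tr}\Gamma\ge1$. Then $V'=V-tB\Gamma A$ has $\|V'\|<1$, its matrix $A'$ satisfies $\frac12|Az|\le|A'z|\le2|Az|$ for all $z$, and*
$$\langle Z,V-V'\rangle\ge\tfrac t2+\beta(V')-\beta(V).\tag{2}$$

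**Lemma A.3 (Stable Choice at One Scale).** *Let $N\ge2$ and $r>0$. Let $g_1,\dots,g_N:\mathcal X\to[0,\infty)$ be $1$-Lipschitz with $\min_ig_i\equiv0$. There are probability vectors $p(x)$ such that $p_i(x)=0$ whenever $g_i(x)\ge r$, and the Lipschitz constant of $p$ into $\ell_1$ is $\lesssim(\log N)/r$. If $\mathcal X$ lies in Euclidean $\mathbb R^n$, this bound improves to $\sqrt{\min\{n,\log N\}}/r$.*

### A.2 Proofs of Lemmata

**Proof of Lemma A.1.** Write $[s]_a$ for $s$ clipped to $[-a,a]$. For a piecewise affine multivalued field, let $\mathfrak m(x)$ be the smallest divergence among its branches. This function is piecewise constant.

*Step 1: a periodic field.* On $[-1,1]^2$ take the four branches
$$\big(x_1,\ [x_2\pm100(1-|x_1|)]_1\big),\qquad\big([x_1\pm100(1-|x_2|)]_1,\ x_2\big).$$
Each has divergence at least $1$. On both vertical sides, for $|x_2|\le0.98$, their values form the set $\{(1,x_2),(-1,x_2)\}$. The horizontal sides match in the same way.

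Clip both coordinates of every branch at the level
$$\chi(x)=\min\big\{1,\ \big(100\max_i(1-|x_i|)-2\big)_+\big\}.$$
This function agrees on opposite sides and vanishes on their unmatched parts. So the clipped field has a continuous periodic extension.

Only four corner squares of side $0.03$ have changed, and there $\mathfrak m\ge-200$. Hence the integral of $\mathfrak m$ over one period is at least $4-201\cdot0.0036>3$.

*Step 2: zero boundary values.* Take a square made of $k\times k$ periods, and clip again at the level given by the distance to its boundary. At most $4k$ periods change, and in these still $\mathfrak m\ge-200$. So $\int\mathfrak m>0$ for large $k$. Rescale the domain to $[-1,1]^2$.

*Step 3: pointwise positivity.* Adding a continuous piecewise affine field $h$ with zero boundary values to every branch adds $\operatorname{div}h$ to $\mathfrak m$ and preserves $\int\mathfrak m$. The field $h_i(x)=-[x_i/2]_{1-\|x\|_\infty}$ has divergence at least $\frac12$ where $\|x\|_\infty>\frac23$. After adding a large multiple of it, $\mathfrak m\ge1$ there.

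Choose $0<a\le\frac12$ with $\int(\mathfrak m-2a)>0$. The function $\mathfrak m-2a$ is piecewise constant and non-negative near the boundary. Approximating it from below and subtracting a bump gives $g\in C_c^\infty((-1,1)^2)$ with $g\le\mathfrak m-2a$ and $\int g=0$.

By the compactly supported Poincaré lemma, $g$ is the divergence of a smooth field compactly supported in the open square. Subtract from every branch the piecewise affine interpolant of that field on a fine regular triangulation. The gradients of these interpolants converge uniformly, so now $\mathfrak m\ge a$.

*Step 4: separation.* Rotate the values by a small generic angle. All divergences stay above $a/2$, and distinct branches on a cell acquire distinct second coordinates as affine functions. Rescale the domain and the values to obtain (a) and (b).

Let $\mathcal L$ consist of the lines bounding the affine pieces and the zero lines of all non-constant differences $\gamma_2-\gamma_2'$. The absolute value of each difference is either a positive constant or a positive multiple of the distance to one of these lines. This gives (c). ∎

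**Proof of Lemma A.2.** Since $V^\top B=A^\top\Sigma$ and $B^\top B=D^2$,
$$I-V'^\top V'=A^\top(I+E)A,\qquad E=t(\Sigma\Gamma+\Gamma^\top\Sigma)-t^2\Gamma^\top D^2\Gamma.$$
For $t\le1/(8M)$ we have $\|E\|\le\frac12$, which proves the first two claims. Also, uniformly in $V$,
$$\beta(V')-\beta(V)=-\tfrac12\log\det(I+E)=-t\operatorname{tr}(\Sigma\Gamma)+O(t^2M^2).$$
Because $D^2(I+\Sigma)^{-1}=I-\Sigma$, we have $\langle Z,V-V'\rangle=t\operatorname{tr}((I-\Sigma)\Gamma)$. Subtracting the previous display leaves $t\operatorname{tr}\Gamma+O(t^2M^2)$, which is at least $t/2$ for small $t$. ∎

**Proof of Lemma A.3.** Rescale so that $r=1$. It suffices to find probability vectors $q(x)$ with the stated Lipschitz bound and $\sum_iq_ig_i\le\frac12$. Indeed, the weights $q_i(1-g_i)_+$ then have sum at least $\frac12$. Normalizing them gives $p$ with $\operatorname{Lip}(p)\le4(\operatorname{Lip}(q)+1)$.

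*The bound $\log N$.* Take $q_i\propto N^{-2g_i}$, which is $4\log N$-Lipschitz. The normalizing sum is at least $1$. So $2\log N\sum_iq_ig_i$ is at most the entropy of $q$, which is at most $\log N$.

*The bound $\sqrt n$.* Extend each $g_i$ to a $1$-Lipschitz function on $\mathbb R^n$. Let $i(z)$ be the first index minimizing $g_i(z)$. For $x\in\mathcal X$ we have $g_{i(z)}(x)\le2|z-x|$.

Let $q(x)$ be the law of $i(x+\xi/(4\sqrt n))$, with $\xi$ standard Gaussian. Then $\sum_iq_ig_i\le\frac12$. Pinsker's inequality for the two Gaussians gives $\|q(x)-q(x')\|_1\le4\sqrt n\,|x-x'|$.

*The bound $\sqrt{\log N}$.* By Tychonoff's theorem we may assume that $\mathcal X$ is finite. We seek $q$ with
$$\sum_iq_ig_i^2\le\tfrac14,\qquad\|q(x)-q(x')\|_1^2\le8\log N\,|x-x'|^2.$$
These constraints are convex in $q$. By the minimax theorem and continuity, it suffices to treat one weighted sum of them at a time. So fix a positive probability vector $\pi$ and positive symmetric weights $w_{xx'}$. We need a $q$ with
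$$\sum_{x,i}\pi_xq_i(x)g_i(x)^2+\sum_{x,x'}w_{xx'}\frac{\|q(x)-q(x')\|_1^2}{8\log N}\ \le\ \sum_{x,x'}w_{xx'}|x-x'|^2+\frac14.\tag{3}$$

Let $(X_s)$ be the stationary reversible Markov chain with jump rates $w_{xx'}/\pi_x$. Let $q^s(x)$ be the law of $i(X_s)$ given $X_0=x$. Since $g_{i(X_s)}(X_s)=0$, the first sum in (3) is at most
$$\mathbb E|X_s-X_0|^2\le s\sum_{x,x'}w_{xx'}|x-x'|^2.$$
This last inequality follows from the spectral theorem and $1-e^{-a}\le a$.

Let $H(s)\in[0,\log N]$ be the $\pi$-average of the entropies of the $q^s(x)$. Omitting labels that never occur, reversibility and Pinsker's inequality give
$$H'(s)=\tfrac12\sum_{x,x'}w_{xx'}\sum_i\big(q_i^s(x)-q_i^s(x')\big)\log\frac{q_i^s(x)}{q_i^s(x')}\ \ge\ \tfrac12\sum_{x,x'}w_{xx'}\|q^s(x)-q^s(x')\|_1^2.$$
Some $s\in(0,1)$ has $H'(s)\le\log N$, and this $q^s$ satisfies (3). ∎

### A.3 Proof of Theorem 2.1

Fix $G$ and $t$ from Lemmas A.1 and A.2. All constants below are absolute.

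**Step 1: a tree of sheets.** A *sheet* is an affine map $\sigma:\mathbb R^2\to\mathbb R^2$ with slope $V_\sigma$, $\|V_\sigma\|<1$, together with a chart $u_\sigma(x)=A_\sigma(x-x_\sigma)/\ell_\sigma$, where $\ell_\sigma>0$. Here $A_\sigma,B_\sigma,Z_\sigma$ are the matrices attached to $V_\sigma$. Define its rectangle, size, radius and tubes by
$$R_\sigma=u_\sigma^{-1}\big((0,1)^2\big),\qquad a_\sigma=\ell_\sigma\|A_\sigma\|,$$
$$\rho_\sigma(x)=a_\sigma\operatorname{dist}\big(u_\sigma(x),\mathbb R^2\setminus(0,1)^2\big),\qquad T_\sigma(s)=\{(x,y):|y-\sigma(x)|<s\rho_\sigma(x)\}.$$
The radius $\rho_\sigma$ is $1$-Lipschitz. On $\overline{R_\sigma}$ put
$$G_\sigma(x)=\sigma(x)-t\ell_\sigma B_\sigma G(u_\sigma(x)).$$
By Lemma A.2 all branches of $G_\sigma$ have slopes of norm less than $1$, so $G_\sigma$ is $1$-Lipschitz. By Lemma A.1, every point of $G_\sigma(x)$ lies within $tM\rho_\sigma(x)\le\rho_\sigma(x)/8$ of $\sigma(x)$.

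The root, of generation $0$, is $\sigma=0$ with $u_\sigma(x)=x$. To define children, fix an integer $n_0\ge\max\{16,4/(tc_1)\}$. For each cell $P$ and each branch $\tau$ of $G_\sigma$ over $u_\sigma^{-1}(P)$, take a Whitney decomposition of the open polygon $A_\tau u_\sigma^{-1}(P)$. This is a tiling by squares whose distance to the boundary is between one and four times their diameter (Stein, 1970, Chapter VI).

Divide each square into $n_0^2$ equal squares. Each small square defines a child of $\sigma$: its map is $\tau$, the number $\ell_\tau$ is the side of the small square, and $A_\tau R_\tau$ is its interior. Every $x$ lies in the rectangles of at most four children.

For $x\in R_\tau$, the distance from $A_\tau x$ to the boundary of the polygon lies in $[n_0\ell_\tau,8n_0\ell_\tau]$. By Lemma A.2 it is also within a factor $2$ of $\ell_\sigma\theta(u_\sigma(x))$, and $\|A_\tau\|$ is within a factor $2$ of $\|A_\sigma\|$. Therefore
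$$\frac{a_\sigma\theta(u_\sigma(x))}{32n_0}\le a_\tau\le\frac{4a_\sigma\theta(u_\sigma(x))}{n_0}.\tag{4}$$
We record three consequences.

*Nesting.* We have $\rho_\tau\le a_\tau/2\le\rho_\sigma/8$ on $R_\tau$. Hence
$$T_\tau(1)\subseteq T_\sigma(\tfrac14).\tag{5}$$

*Disjointness.* By (1) and Lemma A.1(c), distinct branches of $G_\sigma$ are at distance at least $tc_1a_\sigma\theta(u_\sigma(x))$. By (4), this is at least twice the radius of any child at $x$. So the tubes $T_\tau(1)$ of the children are disjoint, and each meets the graph of $G_\sigma$ only in the graph of $\tau$. With (5), two sheets have disjoint tubes unless one descends from the other.

*Radii shrink at most exponentially.* Let $c_0=\int_{(0,1)^2}\operatorname{dist}(u,\partial[0,1]^2)^{-1/2}du$. Every sheet satisfies $\int_{R_\sigma}\rho_\sigma^{-1/2}=c_0\operatorname{area}(R_\sigma)\,a_\sigma^{-1/2}$. By (4), the sum of these integrals over the children is at most $\Theta$ times that of the parent, where
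$$\Theta=4\sqrt{32n_0}\int_{[0,1]^2}\theta^{-1/2}<\infty.$$
Thus
$$\sum_{\sigma\text{ of generation }J}\ \int_{R_\sigma}\rho_\sigma^{-1/2}\le c_0\Theta^J.\tag{6}$$

**Step 2: the constraint family.** Enumerate the sheets so that parents precede children. Start from $C_x=\{0\}$. To process $\sigma$, replace the point $\sigma(x)$ by the set $G_\sigma(x)$ for every $x\in R_\sigma$.

Call a sheet *available* if it is unprocessed and all its ancestors have been processed. Processing $\sigma$ changes the graph only inside $T_\sigma(1)$. By disjointness and induction, the current graph meets the tube of each available sheet exactly in that sheet's graph.

Each stage is $1$-Lipschitz. Indeed, before $\sigma$ is processed, the other points over $x\in R_\sigma$ are at distance at least $\rho_\sigma(x)>0$ from $\sigma(x)$. So, if there are any, they form a locally $1$-Lipschitz family on $R_\sigma$. Their union with $G_\sigma$ is then $1$-Lipschitz on this convex set. The change has Hausdorff size at most $\rho_\sigma(x)$, which vanishes on $\partial R_\sigma$, so the new family is $1$-Lipschitz on the whole square.

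All stages take values in $\mathbb B^2$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a constraint family $C$.

For almost every $x$, the value of each stage at $x$ consists of the points $\tau(x)$ with $\tau$ available and $x\in R_\tau$. This holds because the exceptional inputs lie on countably many lines. Only finitely many sheets of generation at most $J$ lie over $x$, and eventually they have all been processed. By (5), for almost every $x$ and every $J$,
$$C_x\subseteq\bigcup_{\substack{\sigma\text{ of generation }J\\x\in R_\sigma}}\big\{y:|y-\sigma(x)|\le\tfrac14\rho_\sigma(x)\big\}.\tag{7}$$

**Step 3: a test field.** On $T_\sigma(1)$ define
$$\psi_\sigma(x,y)=(y-\sigma(x))\min\Big\{1,\ 2-\frac{2|y-\sigma(x)|}{\rho_\sigma(x)}\Big\},$$
and put $\psi_\sigma=0$ elsewhere. This expression is $2$-Lipschitz in each of $y-\sigma(x)$ and $\rho_\sigma(x)$. So it is $2$-Lipschitz in $y$ and $4$-Lipschitz in $x$. It equals $y-\sigma(x)$ on $T_\sigma(\frac12)$.

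For $J\ge1$ let
$$\Psi=\sum_{\sigma\text{ of generation}\le J}\big(Z_\sigma-Z_{\operatorname{parent}(\sigma)}\big)^\top\psi_\sigma,$$
where the parent's matrix is taken to be $0$ for the root. The tubes in one generation are disjoint, so $\Psi$ is $8(J+1)$-Lipschitz in $x$.

In $y$, the Lipschitz constant does not depend on $J$. For fixed $x$ the sum is finite. Suppose that the tubes of generation at most $J$ containing $(x,y)$ are those of the chain $\sigma_0,\dots,\sigma_j$. Write $Z_i,V_i$ for its matrices, and $Z_{-1}=0$. By (5), off finitely many circles the derivative telescopes:
$$\nabla_y\Psi=Z_{j-1}^\top+(Z_j-Z_{j-1})^\top\nabla_y\psi_{\sigma_j}.$$
Hence $\Psi$ is $5$-Lipschitz in $y$. Since it vanishes outside the root's tube, $|\Psi(x,y)|\le5\operatorname{dist}(x,\mathbb R^2\setminus(0,1)^2)$.

On $T_{\sigma_J}(\frac12)$, for a sheet $\sigma_J$ of generation $J$, the field $\Psi$ is affine. Summation by parts, (1) and (2) give
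$$\begin{aligned}-\operatorname{div}_x\Psi&=\sum_{j=0}^J\langle Z_j-Z_{j-1},V_j\rangle=\sum_{j=0}^{J-1}\langle Z_j,V_j-V_{j+1}\rangle+\langle Z_J,V_J\rangle\\&\ge\frac{Jt}2+\beta(V_J)\ \ge\ \frac{Jt}2.\end{aligned}\tag{8}$$

**Step 4: testing the model.** Put $\eta=t/512$ and $r_J=(\eta/(c_0\Theta^J))^2$. Let $J$ be the largest integer with $\max\{\epsilon,\delta\}\le\eta r_J/16$. If $c$ is small enough, then $J\ge1$ and $J\gtrsim\log(1/\max\{\epsilon,\delta\})$.

Draw $x$ uniformly from the square and then $y\sim F(x)$. By (6) and Markov's inequality, with probability at least $1-\eta$ every sheet of generation $J$ over $x$ has $\rho_\sigma(x)\ge r_J$. With probability at least $1-\eta$ we have $\operatorname{dist}(y,C_x)\le r_J/16$.

When both events occur, (7) gives a sheet $\sigma$ of generation $J$ such that, whenever $|x'-x|\le\delta$,
$$|y-\sigma(x')|\le\tfrac38\rho_\sigma(x)<\tfrac{15}{32}\rho_\sigma(x)\le\tfrac12\rho_\sigma(x').$$
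In that case (8) shows that
$$\mathcal D(x,y)=\sum_{i=1}^2\big[\Psi_i(x-\delta e_i,y)-\Psi_i(x,y)\big]$$
is at least $\delta Jt/2$. In every case $|\mathcal D|\le16(J+1)\delta\le32J\delta$. Therefore
$$\mathbb E\mathcal D\ge\delta J\big[(1-2\eta)\tfrac t2-64\eta\big]\ge\tfrac14\delta Jt.$$

On the other hand, shift $x$ by $\delta e_i$ in the first term of each summand. The strip $x_i>1-\delta$ is left unmatched and contributes at most $5\delta^2$. Since $\Psi_i(x,\cdot)$ is $5$-Lipschitz,
$$\mathbb E\mathcal D\le5\sum_{i=1}^2\int_{\{x_i\le1-\delta\}}\mathcal W_1\big(F(x+\delta e_i),F(x)\big)\,dx+10\delta^2.$$
For small $c$, the two estimates prove the theorem. ∎

### A.4 Proof of Theorem 2.2

**A chain through nets.** Put $r_j=2^{1-j}$. Let $K_0=\{z_0\}$ for some $z_0\in K$. For $j\ge1$, let $K_j$ be a maximal $r_j/2$-separated subset of $K$. For each $x$ we construct a Markov chain $z_j\in K_j$ with
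$$\operatorname{dist}(z_j,C_x)\le r_j,\qquad|z_j-z_{j-1}|\le3r_j.$$

Fix $z\in K_{j-1}$, and consider the inputs $x$ with $\operatorname{dist}(z,C_x)\le r_{j-1}$. There are at most $2^{4d}$ candidates $z'\in K_j$ within $3r_j$ of $z$. For each such input, some candidate is within $r_j/2$ of $C_x$. Apply Lemma A.3 on this set of inputs, with
$$g_{z'}(x)=\big(\operatorname{dist}(z',C_x)-r_j/2\big)_+,\qquad r=r_j/2.$$
(If there is only one candidate, choose it.) This gives transition probabilities from $z$ with the required support and with Lipschitz constant $\lesssim\kappa/r_j$.

The chain converges to a point $z_\infty\in C_x$. Let $F_J(x)$ be the law of $z_J$, for $J\le\infty$.

For two inputs at distance $\delta$, couple the transitions optimally for as long as the chains agree. They first separate at step $j$ with probability $\lesssim\min\{1,\kappa\delta/r_j\}$. In that event they stay within $2\sum_{i\ge j}3r_i=12r_j$ of each other. Hence
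$$\mathcal W_1(F_J(x),F_J(x'))\lesssim\sum_{j=1}^J\min\{r_j,\kappa\delta\}.$$
Taking $J=\infty$ proves (i).

**Realization by a transformer.** Choose $J\lesssim\log(1/\epsilon)$ with $r_J\le\epsilon/4$. Then $F_J$ is supported on the finite set $K_J$, is $\epsilon/4$-feasible, and has Lipschitz constant $\lesssim\kappa J$.

Extend it to $\mathbb R^n$ by clipping the input coordinates. Mollify it over an $\ell_p$ ball of radius $\epsilon/4$, and mix in the uniform law on $K_J$ with weight $\epsilon/8$. By convexity of $\mathcal W_1$, the Lipschitz constant does not increase. The result is $3\epsilon/4$-feasible and has smooth positive weights $p(x)$.

Networks with one hidden layer and a non-polynomial $C^1$ activation are dense in $C^1$ on compact sets (Pinkus, 1999, Theorem 4.1). Approximating $\log p$ by such a network $\hat f$ makes $\operatorname{Softmax}(\hat f)$ arbitrarily close to $p$ in $C^1([0,1]^n)$. On laws supported in $K_J$, the distance $\mathcal W_1$ is a norm of the difference of the weight vectors. So a close enough approximation increases the violation by at most $\epsilon/4$ and the Lipschitz constant by at most $1$. This proves (ii). ∎

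### A.5 Proof of Theorem 2.3

Let $k=\min\{n,\lfloor m/250\rfloor\}$. If $k<1600$, take $C_x=\{x_1e_1\}$ and compare the inputs $0$ and $e_1$. Otherwise put $\lambda=40k^{-1/p}\le1$. It suffices to define $C$ on $[0,\lambda]^k$ and extend it by coordinate projection and clipping.

Let $\mathcal A=k^{-1/p}\{0,\dots,40\}^k$. Every input is within $\frac12$ of this grid in $\ell_p$. Random sign vectors and Hoeffding's inequality give $41^k$ unit vectors in $\mathbb R^m$ with pairwise inner products at most $\frac14$ in absolute value. Halve them and call them $w_a$, $a\in\mathcal A$. The Gram matrix of any four of the unit vectors is at least $\frac14I$. So, for $\alpha$ with at most four non-zero entries,
$$\Big|\sum_a\alpha_aw_a\Big|\ge\tfrac18\|\alpha\|_1.\tag{9}$$

Define
$$C_x=\big\{(1-s)w_a+sw_b:\ a,b\in\mathcal A,\ \|a-b\|_p\le3,\ 0\le s\le\min\{1,\,2-\|x-a\|_p\}\big\}.$$
To see that this is $1$-Lipschitz, let $\delta=\|x-x'\|_p\le\frac12$ and take a point of $C_x$ with parameters $(a,b,s)$.

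- If $\|x'-a\|_p\le2$, decreasing $s$ by at most $\delta$ gives a point of $C_{x'}$.
- Otherwise $s\le\delta$, so the point is within $\delta$ of $w_a$. A grid point $a'$ nearest to $x'$ has $\|a'-a\|_p\le3$, and the parameters $(a',a,1)$ show that $w_a\in C_{x'}$.

On the union of all the segments, put $\zeta((1-s)w_a+sw_b)=(1-s)a+sb$. By (9), this is well defined and each coordinate is $8\lambda$-Lipschitz. Extend each coordinate to $\mathbb R^m$ with the same constant.

For $y\in C_x$ we have $\|\zeta(y)-x\|_p\le5$. Hence $z(x)=\mathbb E_{Y\sim F(x)}\zeta(Y)$ satisfies
$$\tfrac1k\|z(x)-x\|_1\le5k^{-1/p}+8\lambda\,v_F(x)\le\lambda/4.$$
Choose a corner $x\in\{0,\lambda\}^k$ and an index $i$ uniformly at random. Let $x'$ be the corner that differs from $x$ only in coordinate $i$. Then $\mathbb E|z_i(x)-z_i(x')|\ge\lambda/2$. Since $|z_i(x)-z_i(x')|\le8\lambda\,\mathcal W_1(F(x),F(x'))$, some pair at distance $\lambda$ has $\mathcal W_1\ge\frac1{16}$. ∎

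## B Proofs of Corollaries

**Proof of Corollary 2.4.** Theorem 2.2(ii) gives the upper bound, and Theorem 2.3 gives the lower bound $\sqrt{\min\{n,m\}}$.

For the logarithm, place the family of Theorem 2.1 in the first two input and output coordinates, and extend it to $\mathbb R^n$ by clipping the input. The conclusion of the Deep Maximum Theorem says that, outside a set of inputs of probability at most $\epsilon$, the output is within $\epsilon$ in $\mathcal W_1$ of a point mass at a minimizer of the loss over $C_x$. It therefore implies $\int v_F\le3\epsilon$, as does $\epsilon$-feasibility.

By Fubini's theorem, this bound holds on some planar slice with $x_3,\dots,x_n$ fixed. Projecting the output onto its first two coordinates increases neither the violation nor the Lipschitz constant. Now apply Theorem 2.1 with $\delta=\epsilon$. ∎

**Proof of Corollary 2.5.** For the upper bound, apply Theorem 2.2(i) to the space of non-empty compact subsets of $\mathbb B^m$, with $C_A=A$. For the lower bound, apply Theorem 2.1 with $\epsilon=0$ to $F(x)=\mu_{C_x}$.

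Random projections depending on $A$ in a Lipschitz way would, when evaluated at the origin, give a Lipschitz random selector. Finally, a selection $s$ of bounded variation would satisfy $\int|s(x+\delta e_i)-s(x)|\,dx=O(\delta)$. Taking $F(x)$ to be the point mass at $s(x)$ would then contradict Theorem 2.1. ∎
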